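\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\cc}{\textsc{CongestedClique}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\adj}{\mathbf{P}}
\newcommand{\scc}{\mathbf{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ins}{\textsf{Insert}}
\DeclareMathOperator{\diag}{diag}

\title{Sampling Directed Spanning Trees in the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to sample random spanning trees of \emph{directed} graphs, or arborescences, in the \cc{} model. Suppose the machines know a bound $H$ on the expected time a random walk needs to reach the root. Then an arborescence of an $n$-vertex weighted digraph can be sampled within total variation distance $\epsilon$ in $\log^{O(1)}(nH/\epsilon)$ rounds. For polynomially bounded integer weights and inverse polynomial $\epsilon$, this is $\log^{O(1)} n$ rounds on every connected Eulerian digraph. For the same weights and error, a second algorithm handles every digraph in which all vertices can reach the root, even when $H$ is exponential. It takes $\tO(n^\alpha)$ rounds, where $O(n^{\alpha})$ is the round complexity of matrix multiplication. The previous algorithms, which take $\tO(n^{1/2+\alpha})$ rounds (Pemmaraju, Roy, and Sobel, PODC 2025) and polylogarithmically many rounds (Anari and Haqi, 2026), are for undirected graphs.

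Both of our algorithms rest on a rule that reverses the elimination of a vertex. It turns a random arborescence of a Schur complement, whose arcs have been expanded into paths, into one with an additional vertex. The rule uses no transition probabilities, so a single machine can apply it many times without communicating.
\end{abstract}

\section{Introduction}
Algorithms for sampling spanning trees have long relied on random walks. Aldous \cite{Aldous} and Broder \cite{Broder} extract a uniform spanning tree from a walk that covers the graph, and Wilson \cite{Wilson} assembles one from loop-erased walks. Much of this theory does not need the graph to be undirected. Tutte \cite{Tutte} extended the Matrix-Tree theorem to directed spanning trees, which are called \emph{arborescences}, and Wilson's algorithm samples them without modification. Arborescences describe the stationary distribution of a Markov chain. Through the BEST theorem \cite{BEST} they also generate random Euler tours, which are used to shuffle biological sequences \cite{KMUW}.

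Pemmaraju, Roy, and Sobel \cite{PRS} began the study of spanning tree sampling in the \cc{} model. For an undirected graph with polynomially bounded weights, they achieve inverse polynomial total variation error in $\tO(n^{1/2+\alpha})$ rounds, where matrix multiplication takes $O(n^\alpha)$ rounds. Anari and Haqi \cite{AH} then reduced this to $\log(1/\epsilon)\log(nW)\log^{O(1)}n$ rounds for error $\epsilon$ and integer weights up to $W$. Their algorithm works even in the broadcast version of the model.

Directions are an obstacle for both methods. The algorithm of \cite{PRS} needs a polynomial cover time, while an unweighted digraph can take exponentially long to cover. Even with a polynomial cover time it runs for $\sqrt n$ phases. The algorithm of \cite{AH} uses a mixing theorem for strongly Rayleigh distributions \cite{ALV}, in which any two elements are negatively correlated. Arborescences lack this property. For example, take a directed triangle $u\to v\to x\to u$ with an arc from each of its vertices to the root $r$. The arcs $(u,v)$ and $(v,r)$ appear with probabilities $3/7$ and $4/7$, and they appear together with probability $2/7>12/49$. In this paper we remove the assumption that the graph is undirected.

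\subsection{Preliminaries}
The input is a loopless digraph $G=(V,E)$ on $n\ge2$ vertices with positive integer weights $w$, and a root $r$ that every vertex can reach. An \emph{arborescence} $T$ gives each $v\neq r$ a parent $T(v)$ so that following parents always leads to $r$. We want to sample from
\[
\mu(T)\ \propto\ \prod_{v\ne r} w(v,T(v)).
\]
The transition matrix $\adj$ of the random walk has $\adj[u,v]$ proportional to $w(u,v)$ in each row. Using $\adj$ in place of $w$ does not change $\mu$. A digraph is \emph{Eulerian} if every vertex has equal incoming and outgoing weight. Replacing each edge of an undirected graph by two opposite arcs gives an Eulerian digraph, for which $\mu$ is the usual spanning tree distribution.

\begin{fact}[Wilson \cite{Wilson}]\label{fact:wilson}
Start with the tree $\{r\}$. For each vertex, in any fixed order, run the walk from that vertex until it meets the tree, and add the loop erasure of the walk to the tree. The result has distribution $\mu$.
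\end{fact}

\subsection{Our Results}
\paragraph{Main Result: Directed Spanning Trees in Polylogarithmic Rounds}
The running time of our main algorithm is polynomial in the logarithm of the hitting time of the root.

\begin{theorem}\label{thm:main}
Suppose that the random walk on $G$ reaches $r$ from every vertex in at most $H$ steps in expectation, and that the integer $H$ and $\epsilon\in(0,1/2)$ are known to all machines. There is a $\log^{O(1)}(nH/\epsilon)$ round algorithm in the \cc{} model whose output is within total variation distance $\epsilon$ of $\mu$. Its local computations take time polynomial in the input length, $H$, and $\log(1/\epsilon)$.
\end{theorem}

\begin{corollary}\label{cor:euler}
Fix $c>0$. On connected Eulerian digraphs with integer weights at most $n^c$, one can sample within total variation distance $n^{-c}$ of $\mu$ in $\log^{O(1)}n$ rounds, with polynomial-time local computations.
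\end{corollary}
\begin{proof}
Let $\pi$ be the stationary distribution. The expected return time to $u$ is $1/\pi(u)$. So for each arc $(u,v)$, the expected time from $v$ to $u$ is at most $1/(\pi(u)\adj[u,v])$. In an Eulerian digraph this is the total weight divided by $w(u,v)$, which is at most $n^{c+2}$. Summing along a directed path out of $r$ gives $H\le \lceil n^{c+3}\rceil$.
\end{proof}

On undirected graphs, Corollary~\ref{cor:euler} gives a polylogarithmic bound as in \cite{AH}. We do not claim a smaller power of the logarithm, or an algorithm for the broadcast model. The improvement is in the class of graphs covered.

\paragraph{Arbitrary Digraphs in Matrix Multiplication Time}
Our second result makes no assumption on the hitting time.

\begin{theorem}\label{thm:general}
Fix $c>0$. On digraphs with integer weights at most $n^c$ in which every vertex can reach $r$, one can sample within total variation distance $n^{-c}$ of $\mu$ in $\tO(n^\alpha)$ rounds of the \cc{} model, with polynomial-time local computations.
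\end{theorem}

Compared with the main theorem of \cite{PRS}, this allows arbitrary directions and also saves the factor $n^{1/2}$. We know of no earlier sublinear bound for sampling arborescences in this model.

\subsection{Overview of Our Algorithm and Key Techniques}
\paragraph{A Sequential Algorithm.}
In Wilson's algorithm, where a walk stops depends on all earlier walks. We avoid this dependence by maintaining a \emph{skeleton} on a growing set $S$. This is an arborescence on $S$ in which each arc is labeled by a path of $G$ whose interior avoids $S$. To add a vertex $f$ to $S$, we cut off at $f$ all paths that pass through it, and we give $f$ the tail of one of them. If no path visits $f$, we use a fresh walk from $f$. Cayley's formula shows that this preserves the correct distribution. When $S=V$, the skeleton is the desired arborescence.

If vertices are added in random order, each path meets only logarithmically many distinct new vertices while $S$ doubles in size. A leader machine can therefore carry out a whole doubling from $\tO(n)$ words of information. We start from a random set $Z$ of about $\sqrt n$ \emph{terminals}, because $\sqrt n$ linear systems can be solved simultaneously in polylogarithmically many rounds. Two bottlenecks remain.

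\begin{description}
\item[Bottleneck 1:] Every vertex needs an independent walk to $Z$. Such a walk visits only $\tO(\sqrt n)$ distinct vertices, but it can take about $H$ steps. We find the vertices that are likely to be visited from each starting point and jump over the time spent among them. Each pair of visited vertices then accounts for logarithmically many jumps. So a walk has $\tO(n)$ jumps, and $n$ such walks fit in the network.
\item[Bottleneck 2:] The paths of the first skeleton are conditioned on their endpoints, and the conditioning event may be rare. We sample each path in stages, during each of which the probability of this event doubles. A stage is obtained from unconditioned walks by rejection sampling.
\end{description}

\begin{tcolorbox}[title=Outline 1. The algorithm of Theorem \ref{thm:main},colback=white,colframe=black]
\begin{enumerate}
\item Choose $V=S_0\supseteq S_1\supseteq\dots\supseteq S_k=Z$ by repeated random halving.
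\item Sample an arborescence of the Schur complement onto $Z$ and expand its arcs into paths.
\item Sample an independent walk to $Z$ from every other vertex.
\item For $j=k-1,\dots,0$, the leader inserts the vertices of $S_j\setminus S_{j+1}$.
\end{enumerate}
\end{tcolorbox}

\paragraph{Exponential Hitting Times.}
For Theorem~\ref{thm:general} we compute $O(\log n)$ Schur complements explicitly. Exponentially small entries now matter, and fast matrix multiplication with short words gives only additive accuracy. We rescale the graph to be nearly Eulerian and place its vertices on a line, at distances that approximate commute times. An identity involving these positions gives every entry to the accuracy it needs from two ordinary matrix products.

\subsection{Barriers to Further Improvements}
Sampling arborescences of arbitrary digraphs is at least as hard as directed reachability. To decide whether $a$ can reach $r$, add an arc from every other vertex to $a$. The new graph has an arborescence exactly when $a$ can reach $r$. We can run a sampler for its allotted number of rounds and have the leader check the output. To our knowledge, the best published bound for directed reachability in the \cc{} is $\tO(n^\alpha)$, by repeated squaring \cite{CKKLPS}. A polynomial improvement to Theorem~\ref{thm:general} would improve that bound too.

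\subsection{Other Related Work}
Anari, Hu, Saberi, and Schild \cite{AHSS} sample arborescences in RNC with polynomially many processors. As they do, we rescale general digraphs to be Eulerian and organize the vertices by weight scale. For recent sequential algorithms on Eulerian multigraphs, see \cite{AnariTours,Tours}.

Recursion on Schur complements goes back to Colbourn, Myrvold, and Neufeld \cite{CMN}. We know of two close relatives of our insertion rule. Durfee, Peebles, Peng, and Rao \cite{DPPR} extend a tree of a Schur complement to the original undirected graph. Cao \cite{Cao} shows that erasing loops at successively larger vertex sets produces the law of the loop-erased walk. The idea of sending the leader counts and letting it resample the order is from \cite{PRS}. Random terminals are used to keep walks short in \cite{DGGP}, and our bound on the number of jumps is in the spirit of Barnes and Feige \cite{BF}. Stitching walks from prepared supplies is developed in \cite{BCX,LMOS,KLNT}.

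Our linear solver adapts the directed Laplacian methods of \cite{CKPPSV,CKPPRSV,AJSS} to the \cc{}; see \cite{FdV} for undirected Laplacians. The exact linear algebra in Section~\ref{sec:general} is the high-order lifting of Storjohann \cite{Storjohann}, in the form given by Pauderis and Storjohann \cite{PS}.

\subsection{Congested Clique Model}
There is one machine for each vertex, and machine $v$ initially knows the arcs leaving $v$. In each synchronous round, every ordered pair of machines can exchange $O(\log n)$ bits. Machine $r$ is the \emph{leader} and outputs the tree. We use the following standard consequence of Lenzen's routing and sorting algorithms \cite{Lenzen}.

\begin{fact}\label{fact:route}
Suppose that each machine holds $\tO(n)$ records of $\tO(1)$ bits. In $\tO(1)$ rounds, the records can be sorted, prefix sums can be computed, and each machine can read any $\tO(n)$ records by key, even if many machines read the same record.
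\end{fact}

Concurrent reads are served by sorting the requests together with the records.

As in \cite{PRS}, $O(n^\alpha)$ is the number of rounds needed to multiply $n\times n$ matrices of $O(\log n)$-bit integers stored by rows. Entries of $\tO(1)$ bits then cost $\tO(n^\alpha)$ rounds. Any $\alpha>1-2/\omega$ is admissible \cite{CKKLPS}, where $\omega$ is the sequential exponent. This allows $\alpha=0.157$, and the bound $\omega\le 9/4$ in the recent preprint \cite{Omega} would allow any $\alpha>1/9$.

\subsection{Schur Complements and Skeletons}\label{sec:skeleton}
Let $r\in S\subseteq V$. An \emph{$S$-path} is a sequence $\gamma=(x_0,\dots,x_t)$ with $t\ge1$, $x_1,\dots,x_{t-1}\notin S$, and $x_t\in S$. Vertices may repeat. Its weight is $p(\gamma)=\prod_i\adj[x_{i-1},x_i]$. The weights of the $S$-paths from any $x_0\ne r$ sum to one, and so define a \emph{random $S$-path} from $x_0$. For $a,b\in S$, let $\scc[a,b]$ be the probability that a random $S$-path from $a$ ends at $b$. This is the transition matrix of the \emph{Schur complement} onto $S$, with self-loops kept. A \emph{bridge} from $a$ to $b$ is a random $S$-path from $a$ conditioned on ending at $b$.

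\begin{definition}[Skeleton]
An $S$-skeleton is a family $\Gamma=(\gamma_v)_{v\in S\setminus\{r\}}$, where $\gamma_v$ is an $S$-path from $v$, such that mapping each $v$ to the end of $\gamma_v$ gives an arborescence on $S$. Its weight is $p(\Gamma)=\prod_v p(\gamma_v)$. We write $\mu_S$ for the distribution on $S$-skeletons proportional to weight.
\end{definition}

Note that $\mu_V=\mu$. Grouping skeletons by their arborescence shows how to sample $\mu_S$: draw an arborescence for the weights $\scc$, and then draw an independent bridge for each of its arcs.

\section{Sampling Directed Spanning Trees in Polylogarithmic Rounds}\label{sec:main}
In this section $\Lambda=\log(nH/\epsilon)$, and $\tO$ hides factors polynomial in $\Lambda$. A quantity is \emph{negligible} if, for any constant $c$, it can be made at most $2^{-c\Lambda}$ by increasing the constants in our parameters. An event holds \emph{w.h.p.} if it fails with negligible probability. We may thus take union bounds over polynomially many events in $nH/\epsilon$.

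We assume that the entries of $\adj$ have $O(\Lambda)$ bits, which is justified in Section~\ref{sec:precision}. We also use the following lemma, which is proved in Section~\ref{sec:solver}. A subscript $X$ denotes restriction to the indices in $X$.

\begin{lemma}\label{lem:solver}
Let $Q$ be a nonnegative square matrix of dimension $O(n)$, stored by rows, with row sums at most $1$. Suppose that $\tO(\sqrt n)$ vectors are given, each machine holding $\tO(1)$ of them, and that all entries have $\tO(1)$ bits. Each of the following takes $\tO(1)$ rounds.
\begin{enumerate}
\item[(a)] The holder of each vector $b$ learns $Qb$ and $Q^{\top}b$.
\item[(b)] Suppose the row sums of $\sum_{t\ge0}Q^t$ are at most a known $K=2^{\tO(1)}$, and each vector $b$ comes with its own index set $X$. The holder learns $(I-Q_X)^{-1}b_X$ and $(I-Q_X^{\top})^{-1}b_X$, to any prescribed $\tO(1)$ bits after the binary point.
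\end{enumerate}
\end{lemma}

Part (b) applies to $\adj_{V\setminus\{r\}}$ with $K=H$.

\subsection{Inserting Vertices}
\subsubsection{Sequential Insertion}
The procedure $\ins(\Gamma,f,W)$ takes an $S$-skeleton $\Gamma$, a vertex $f\notin S$, and an $S$-path $W$ from $f$.
\begin{enumerate}
\item Let $J$ be the set of $v\in S\setminus\{r\}$ such that $\gamma_v$ visits $f$.
\item If $J=\emptyset$, let $\gamma_f$ be the suffix of $W$ starting at its last visit to $f$.
\item Otherwise, let $v^*$ be the smallest vertex of $J$ that has no proper ancestor in $J$. Let $\gamma_f$ be the suffix of $\gamma_{v^*}$ starting at its last visit to $f$. Then, for every $v\in J$, truncate $\gamma_v$ at its first visit to $f$.
\end{enumerate}
The result is an $(S\cup\{f\})$-skeleton. Indeed, the parent of $f$ keeps its route to $r$, and every other vertex either keeps its route or now reaches $f$.

\begin{lemma}\label{lem:insert}
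If $\Gamma\sim\mu_S$ and $W$ is an independent random $S$-path from $f$, then $\ins(\Gamma,f,W)\sim\mu_{S\cup\{f\}}$.
\end{lemma}
\begin{proof}
Let $g<\infty$ be the total weight of the closed walks at $f$ that avoid $S$, including the walk of length zero. Fix an $(S\cup\{f\})$-skeleton $\Gamma'$ of positive weight. We show that $p(\Gamma)p(W)$, summed over the pairs $(\Gamma,W)$ that produce $\Gamma'$, equals $g\,p(\Gamma')$. This suffices because $g$ does not depend on $\Gamma'$. For all these pairs, $J$ is the set of children of $f$ in $\Gamma'$.

If $J=\emptyset$, then $\Gamma$ is $\Gamma'$ without $\gamma'_f$, and $W$ is a closed walk followed by $\gamma'_f$. The sum is $g\,p(\Gamma')$.

Now let $J\neq\emptyset$. Then $W$ is arbitrary and contributes a factor of one. Deleting $f$ from the arborescence of $\Gamma'$ splits $S$ into a part $D_0$ containing $r$ and subtrees $D_u$ rooted at the vertices $u\in J$. The path $\gamma'_f$ ends in $D_0$. Let $\nu_i$ be the probability that a random $S$-path from $f$ ends in $D_i$. Then $\nu_0>0$ and $\sum_i\nu_i=1$.

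Any $\Gamma$ that produces $\Gamma'$ is obtained by appending an $S$-path $\delta_u$ from $f$ to $\gamma'_u$, for each $u\in J$. Write $t(u)=i$ if $\delta_u$ ends in $D_i$. Then $\Gamma$ is a skeleton exactly when $t$ is an arborescence on $J\cup\{0\}$ rooted at $0$. In that case $v^*$ is the smallest $u$ with $t(u)=0$, and the output is $\Gamma'$ exactly when $\delta_{v^*}$ is a closed walk followed by $\gamma'_f$. For fixed $t$, the choices of $\delta_{v^*}$ therefore weigh $g\,p(\gamma'_f)$, and the choices of each other $\delta_u$ weigh $\nu_{t(u)}$. The sum is
\[
g\,p(\Gamma')\cdot\frac1{\nu_0}\sum_t\prod_{u\in J}\nu_{t(u)}
= g\,p(\Gamma')\cdot\frac1{\nu_0}\cdot\nu_0\Big(\sum_i\nu_i\Big)^{|J|-1}=g\,p(\Gamma'),
\]
where the first equality is the weighted form of Cayley's formula.
\end{proof}

\subsubsection{Insertion in the Congested Clique}
Let $k=\lceil\frac12\log_2 n\rceil$ and $S_0=V$. The set $S_{j+1}$ contains $r$, and contains each other vertex of $S_j$ independently with probability $1/2$. All machines learn these sets. Let $Z=S_k$ and let $s=\Theta(\sqrt n\Lambda)$ be an integer. We call a $Z$-path \emph{tame} if
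\begin{itemize}
\item it has length $O(H\Lambda)$ and at most $s/2$ distinct vertices, and
\item for every $j<k$, each $S_{j+1}$-path inside it contains $O(\Lambda)$ distinct vertices of $S_j$.
\end{itemize}

\begin{lemma}\label{lem:tame}
W.h.p.\ the sets $S_j$ have the following properties: $|Z|=\tO(\sqrt n)$, and for every $x\neq r$, a random $Z$-path from $x$ is tame w.h.p.
\end{lemma}
\begin{proof}
The size of $Z$ follows from a Chernoff bound. Draw a walk from $x$ to $r$ before drawing the sets, so that the $Z$-path is a prefix of this walk. Any $2H$ consecutive steps reach $r$ with probability at least $1/2$, so the walk has length $O(H\Lambda)$ w.h.p.

Fix a position in the walk, and list the distinct later vertices in order of appearance. Each lies in $Z$ independently with probability at least $1/(2\sqrt n)$. Each one that lies in $S_j$ lies in $S_{j+1}$ independently with probability at least $1/2$. A union bound over positions and $j$ shows that the $Z$-path is tame w.h.p.\ over both the walk and the sets. Now apply Markov's inequality to the failure probability given the sets, and take a union bound over $x$.
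\end{proof}

From now on we fix sets with these properties. In particular, a random $Z$-path from any vertex has at most $s$ distinct vertices in expectation.

\begin{lemma}\label{lem:lift}
Suppose that each machine $v\in Z\setminus\{r\}$ holds the path $\gamma_v$ of a skeleton $\Gamma\sim\mu_Z$, and each machine $f\notin Z$ holds an independent random $Z$-path $W_f$ from $f$. There is a procedure that outputs a sample of $\mu$ and takes $\tO(1)$ rounds whenever all these paths are tame.
\end{lemma}
\begin{proof}
We run phases $j=k-1,\dots,0$. Phase $j$ begins with a sample of $\mu_{S_{j+1}}$ that is independent of the walks $W_f$ with $f\notin S_{j+1}$. Each of its paths is a subpath of an input path, and is stored on that path's machine.

For $f\in S_j\setminus S_{j+1}$, truncate $W_f$ at its first visit to $S_{j+1}$. Together with the skeleton, this gives fewer than $n$ paths. Cut each one into \emph{segments} at its visits to $S_j$. For each path, its machine tells the leader the endpoints of the path and, for each pair $(a,b)$ that occurs, the number of segments from $a$ to $b$. A tame input has $O(\Lambda^2)$ such pairs per path, so the leader receives $\tO(n)$ words.

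The leader names the segments of a path $(a,b,1),(a,b,2),\dots$. It chooses uniformly at random an order in which they form a path with the same endpoints. This is a uniform Euler trail of a directed multigraph, and can be sampled in polynomial time \cite{KMUW}. All rearrangements are $S_{j+1}$-paths of the same weight, and each arises from equally many orders of the names. Rearranging the paths independently therefore preserves their joint distribution.

The leader now knows the sequence of $S_j$-vertices on each rearranged path. This is all it needs to run \ins{} for each $f\in S_j\setminus S_{j+1}$ in increasing order, using the rearranged $W_f$ up to its first visit to the current set. By Lemma~\ref{lem:insert}, the result has distribution $\mu_{S_j}$. Each of its paths is a single segment, and the leader sends the name of that segment to the machine that stores it. After phase $0$ the leader knows a sample of $\mu_V=\mu$.
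\end{proof}

\subsection{Sampling Walks to the Terminals}
\subsubsection{Independent Walks of Linear Length}
We begin with a stitching procedure. We use pieces of geometrically distributed length, because the demand for such pieces is the solution of a linear system.

\begin{lemma}\label{lem:stitch}
Let $Q$ be a transition matrix on $O(n)$ states with $\tO(1)$-bit entries, stored by rows, and let $\ell=\tO(n)$. Suppose each machine names $\tO(1)$ starting states. In $\tO(1)$ rounds each machine can obtain a walk of length $\ell$ from each state it named, with all walks independent, up to negligible total variation error.
\end{lemma}
\begin{proof}
A \emph{$j$-piece} is a walk that stops with probability $2^{-j}$ after each step. To make a $(j+1)$-piece, take a $j$-piece and toss a fair coin. As long as the coin shows heads, append a fresh $j$-piece at the current endpoint and toss again. Put $\lambda=2^{-j-1}$. After each step, the resulting walk stops with probability $\lambda$ and starts a new $j$-piece with probability $\lambda$.

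Suppose we make $b_{j+1}(u)$ such walks from each state $u$. The expected numbers of $j$-pieces used from the various states form the row vector
\[
e_j=b_{j+1}+\lambda\, b_{j+1}Q\,\big(I-(1-\lambda)Q\big)^{-1},\qquad\text{and}\qquad \|e_j\|_1=2\|b_{j+1}\|_1 .
\]
Lemma~\ref{lem:solver}, applied to $(1-\lambda)Q$ with $K=1/\lambda$, computes $e_j$ within additive error $1$. Each walk uses $O(\Lambda)$ pieces w.h.p., and different walks are independent. Truncate each walk's contribution at $O(\Lambda)$ and apply Bernstein's inequality. For any $m\ge1$, the demand at $u$ is then at most $(1+1/m)e_j(u)+O(m\Lambda^2)$ w.h.p.

Choose $m$ with $2\ell\le 2^m<4\ell$, and let $b_m$ ask for $O(\Lambda)$ pieces per request. For $j=m-1,\dots,0$, let $b_j(u)$ be the above bound on the demand, rounded up. Since $(1+1/m)^m\le 3$, we get $\|b_j\|_1=\tO(n2^{m-j})$. All $j$-pieces have length $O(2^j\Lambda)$ w.h.p., so every level occupies $\tO(n^2)$ words. We store one record per step and spread the records evenly over the machines.

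Now build the levels from the bottom, using Fact~\ref{fact:route}. A $0$-piece is a single step, which is sampled by binary search in the prefix sums of a row of $Q$. Level $j+1$ is built in $O(\Lambda)$ passes. In each pass the unfinished pieces are sorted by endpoint and receive the next unused $j$-pieces from that endpoint. No piece is used twice or inspected before it is assigned. The process therefore agrees with independent sampling unless a supply runs out, which has negligible probability.

Finally, an $m$-piece has length at least $\ell$ with probability at least $1/2$, and its length is independent of the steps of the chain. Each request takes the first $\ell$ steps of its first piece that is long enough.
\end{proof}

\subsubsection{Jumping Over Likely Vertices}
For $u,v\notin Z$, let $\psi(v,u)$ be the probability that a random $Z$-path from $v$ contains $u$. Thus $\psi(v,v)=1$ and $\sum_u\psi(v,u)\le s$. We locate the large values of $\psi$ by the hashing idea of the count-min sketch \cite{CM}.

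\begin{lemma}\label{lem:near}
In $\tO(1)$ rounds, w.h.p., each machine $v\notin Z$ can find a set $N(v)\subseteq V\setminus Z$ such that
\[
\{u:\psi(v,u)\ge 1/2\}\subseteq N(v)\subseteq\{u:\psi(v,u)\ge 1/8\}.
\]
In particular, $v\in N(v)$ and $|N(v)|\le 8s$.
\end{lemma}
\begin{proof}
Each vertex outside $Z$ broadcasts a uniformly random color out of $16s$. For a color class $X$, let $y_X(v)$ be the probability that a random $Z$-path from $v$ meets $X$. This function equals $1$ on $X$, and its other values solve a linear system with matrix $I-\adj_{V\setminus(Z\cup X)}$. By Lemma~\ref{lem:solver}, machine $v$ can learn $y_X(v)$ within $1/16$ for all $X$. Say that $u$ \emph{passes} for $v$ if the estimate for the class of $u$ is at least $3/8$.

If $\psi(v,u)\ge1/2$, then $u$ always passes. Suppose that $\psi(v,u)<1/8$. The sum of $\psi(v,u')$ over the other vertices $u'$ in the class of $u$ has expectation at most $1/16$, so it is at most $1/8$ with probability at least $1/2$. In that case the estimate is at most $5/16$, and $u$ fails. Repeat the test $O(\Lambda)$ times, and let $N(v)$ consist of the vertices that always pass.
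\end{proof}

\begin{lemma}\label{lem:paths}
Suppose each machine names $\tO(1)$ vertices outside $Z$. In $\tO(1)$ rounds each machine can obtain a random $Z$-path from each vertex it named, with all paths independent, up to negligible total variation error.
\end{lemma}
\begin{proof}
Call an arc $(x,u)$ with $x\notin Z$ \emph{near} if $u\in N(x)$, and \emph{far} otherwise. A \emph{jump} from $v\notin Z$ follows the walk from $v$ until it first uses a far arc or arrives outside $N(v)$. Arcs into $Z$ are far, so a $Z$-path splits uniquely into jumps.

\emph{The jump chain.} We define a chain whose states are $V$ together with a copy $x^*$ of each $x\notin Z$. From $v\notin Z$, it moves to $x^*$ with the probability that the jump from $v$ ends with a far arc out of $x$. It moves to $u$ with the probability that the jump ends with a near arc into $u$. From $x^*$, it follows a far arc $(x,u)$ chosen in proportion to $\adj[x,u]$. The vertices of $Z$ are absorbing, as are the copies of vertices with no far arc. Machine $v$ can compute its transitions from the near arcs out of $N(v)$. There are $O(s^2)=\tO(n)$ of these, so it can read them all. Each jump is one or two steps of this chain.

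\emph{The number of jumps.} Every jump except the last contains a subpath from some $a$ to some $b\notin Z\cup N(a)$. This subpath is the final arc if that arc is far, and the whole jump otherwise. For such a pair, $\psi(a,b)<1/2$. By the strong Markov property, a random $Z$-path contains $i$ non-overlapping subpaths from $a$ to $b$ with probability at most $2^{-i}$. So w.h.p.\ every pair accounts for $O(\Lambda)$ jumps. A tame path involves at most $s^2$ pairs, and hence there are $O(s^2\Lambda)=\tO(n)$ jumps w.h.p. By Lemma~\ref{lem:stitch}, each requesting machine can obtain its walks of the jump chain up to absorption.

\emph{Expanding the jumps.} Let $U$ be the union of the sets $N(v)$ over the vertices $v\notin Z$ of a random $Z$-path. When the path first reaches a vertex $v$ with $u\in N(v)$, it visits $u$ from then on with probability at least $1/8$. Hence $\E|U|\le 8s$ from any starting vertex, and $|U|>16s$ with probability at most $1/2$. Restart the union whenever its size exceeds $16s$, at which point it is at most $24s$. By the strong Markov property there are $O(\Lambda)$ restarts w.h.p., so $|U|=O(s\Lambda)$ w.h.p.

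The requesting machine reads $N(v)$ for each vertex $v$ at which one of its jumps starts, and then reads all near arcs out of these sets. This is $O(s^2\Lambda)=\tO(n)$ words w.h.p. Given the walk of the jump chain, the jumps are independent. Each is a walk on near arcs inside some $N(v)$, conditioned on how it ends, and the data just read determine its distribution. The machine samples the jumps locally and concatenates them.
\end{proof}

\subsection{Sampling the First Skeleton}\label{sec:first}
\begin{lemma}\label{lem:first}
In $\tO(1)$ rounds we can sample a $Z$-skeleton, with machine $a$ holding $\gamma_a$. The output can be coupled with a sample of $\mu_Z$ so that, with probability at least $1-\epsilon/2$, the two are equal and all their paths are tame.
\end{lemma}
\begin{proof}
For $b\in Z$, let $h_b(x)$ be the probability that $b$ is the first vertex of $Z$ on a walk from $x$, counting $x$ itself. The Schur complement onto $Z$ has entries $\scc[a,b]=\sum_x\adj[a,x]h_b(x)$. Lemma~\ref{lem:solver} gives estimates $\hat h_b$ with negligible error, and corresponding estimates of $\scc$. We take $\hat h_b$ to lie in $[0,1]$ and to be exact on $Z$. Below we write sampling probabilities in terms of the exact values. Section~\ref{sec:precision} shows that using the estimates causes negligible error.

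The leader collects the $\tO(n)$ entries of $\scc$ and runs Wilson's algorithm on them. This takes at most $nH$ steps in expectation, since watching the walk only on $Z$ cannot increase hitting times. Put $\rho=\epsilon/(10n^2H)$. Each step uses a transition of probability below $\rho$ with probability at most $n\rho$. So except with probability $\epsilon/10$, every tree arc $(a,b)$ has $\scc[a,b]\ge\rho$. The bridge of such an arc is tame w.h.p., because conditioning increases the failure probability in Lemma~\ref{lem:tame} by a factor of at most $1/\rho$.

We sample all bridges in parallel. Consider a tree arc $(a,b)$ and write $h=h_b$. Machine $a$ chooses the first step $x$ with probability $\adj[a,x]h(x)/\scc[a,b]$. Except with probability $\rho$, we have $h(x)\ge\rho^2$. The rest of the bridge is sampled in stages. A stage starting at $x\notin Z$ lasts until the bridge leaves
\[
D=\{z\notin Z:\ \hat h(z)<2\hat h(x)\}.
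\]
Each stage reaches $b$ or doubles $\hat h$. So there are $O(\Lambda)$ stages, and each starts with $h(x)\ge\rho^2/2$. In particular, $h\le 3h(x)$ on $D$. By the Markov property, a stage should produce the path $(x=x_0,\dots,x_t,y)$, with all $x_i\in D$ and $y\notin D$, with probability
\begin{equation}\label{eq:stage}
p(x_0,\dots,x_t)\,\adj[x_t,y]\,h(y)/h(x).
\end{equation}

For $z\in D$ let $g(z)=\sum_{y\notin D}\adj[z,y]h(y)/h(x)$, and let $B=\Theta(\Lambda)$. A \emph{trial} proceeds as follows.
\begin{enumerate}
\item Draw a random $Z$-path $X_0,X_1,\dots$ from $x$. Let $\tau$ be its first time outside $D$, and let $Y=\sum_{t<\tau}g(X_t)$.
\item If $Y>B$, reject. Otherwise choose each $t<\tau$ with probability $g(X_t)/B$, and reject with the remaining probability.
\item Choose $y\notin D$ in proportion to $\adj[X_t,y]h(y)$, and output $(X_0,\dots,X_t,y)$.
\end{enumerate}
A trial outputs any given path with probability at most $1/B$ times \eqref{eq:stage}. It accepts with probability $\E[Y\mathbf 1_{Y\le B}]/B$.

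For a walk started at any $z\in D$, the expectation of $Y$ is $\E[h(X_\tau)]/h(x)=h(z)/h(x)\le3$. In particular $g(z)\le3$, and $\E Y=1$ for the walk from $x$. From any start the sum exceeds $6$ with probability at most $1/2$, and it is at most $9$ when it first does so. Restarting at these times gives $\Pr[Y>9i]\le2^{-i}$. Hence $\E[Y\mathbf 1_{Y\le B}]$ is negligibly smaller than $1$. An accepted trial is therefore within negligible distance of \eqref{eq:stage}, and w.h.p.\ one of $O(\Lambda^2)$ trials accepts. We use the first one that does.

In each stage, the $\tO(\sqrt n)$ vectors $g$ come from Lemma~\ref{lem:solver}(a), and the paths come from Lemma~\ref{lem:paths}. Step 3 reads one row of $\adj$. So a stage takes $\tO(1)$ rounds. The total error is $\epsilon/10+n\rho$ plus a negligible term, which is less than $\epsilon/2$.
\end{proof}

\subsection{Solving Linear Systems}\label{sec:solver}
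We now prove Lemma~\ref{lem:solver}. For a nonnegative matrix $A$, put $\En_A(y)=\frac12\sum_{u,v}A[u,v](y_u-y_v)^2$. A nonnegative matrix $A'$ is an \emph{$\eta$-approximation} of $A$ if it has the same row and column sums and
\[
|y^{\top}(A-A')z|\le\eta\sqrt{\En_A(y)\En_A(z)}\qquad\text{for all }y,z.
\]
By Cauchy--Schwarz, a sum of $\eta$-approximations is an $\eta$-approximation of the sum. Also, $\En_{A'}(y)=\En_A(y)+y^{\top}(A-A')y\le(1+\eta)\En_A(y)$. So $i$ successive $\eta$-approximations give a $((1+\eta)^i-1)$-approximation. The construction in the next lemma follows \cite{CKPPRSV}.

\begin{lemma}\label{lem:sparse}
Let $A$ be a nonnegative matrix of dimension $N=O(n)$ with $\tO(1)$-bit entries, stored by rows. In $\tO(1)$ rounds all machines can learn a $\frac14$-approximation of $A$ with $\tO(n)$ nonzero entries of $\tO(1)$ bits.
\end{lemma}
\begin{proof}
We first show that a single machine can compute a sparse $\eta$-approximation of a matrix it holds, for $1/\eta=\tO(1)$. Scale the entries to integers, and keep the diagonal unchanged. Consider the undirected graph $A+A^{\top}$. Recursively removing sparse cuts given by Cheeger's inequality deletes at most half of the weight and leaves components with normalized spectral gap $1/\tO(1)$ \cite{KVV}. Repeat this on the deleted edges $\tO(1)$ times. This writes the off-diagonal part of $A$ as $\sum_iA_i$, where $A_i$ is supported on a vertex set $V_i$, $\sum_i|V_i|=\tO(n)$, and
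\begin{equation}\label{eq:gap}
\En_{A_i}(y)\ge\kappa\min_{t\in\mathbb R}\sum_{u\in V_i} d_i(u)(y_u-t)^2,\qquad 1/\kappa=\tO(1).
\end{equation}
Here $d_i(u)$ is the sum of row $u$ plus the sum of column $u$ of $A_i$. We measure a matrix $R$ on $V_i$ by the spectral norm of $\diag(d_i)^{-1/2}R\diag(d_i)^{-1/2}$.

Every undirected graph on $m$ vertices has a reweighted subgraph with $O(m/\xi^2)$ edges, computable in polynomial time, that preserves its Laplacian quadratic form within $1\pm\xi$ \cite{BSS}. Apply this to the bipartite graph with quadratic form $\sum_{u,v}A_i[u,v](y_u-z_v)^2$. We get a matrix $A_i'$ whose row and column sums are within $1\pm\xi$ of those of $A_i$. Comparing the forms at $(y,z)$ and $(y,-z)$ shows that $A_i-A_i'$ has norm at most $\xi$.

Divide $A'_i$ by $1+\xi$ and round its entries down to multiples of a power of two in $[\xi/2N,\xi/N]$. Then restore the row and column sums by greedily matching their deficits, which adds at most $2|V_i|$ entries. Each of these changes adds or subtracts a nonnegative matrix with row and column sums $O(\xi)d_i$. Such a matrix has norm $O(\xi)$ by Cauchy--Schwarz. The final difference from $A_i$ thus has norm $O(\xi)$, and it annihilates constant vectors on both sides. By \eqref{eq:gap}, we have an $O(\xi/\kappa)$-approximation of $A_i$. Take $\xi=\Theta(\eta\kappa)$ and sum over $i$.

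For the distributed algorithm, place the rows of $A$ at the leaves of a balanced binary tree. At each internal node, one machine adds the matrices of the two children and sparsifies the sum with $\eta=\Theta(1/\log n)$. Each level takes $\tO(1)$ rounds and adds $O(\log(N/\xi))$ bits to the entries. All machines read the matrix at the root.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
(a) Split $Q$ into at most $n$ blocks of side $O(\sqrt n)$, one per machine. A machine reads its block and the matching $O(\sqrt n)$ coordinates of every vector, and produces $\tO(n)$ partial sums. The holder of each vector reads its $O(n)$ partial sums and adds them.

(b) Let $N$ be the dimension and $L_\lambda=(1+\lambda)I-Q$. Suppose first that all machines know a positive vector $x$ with $\tO(1)$-bit entries such that every entry of $x^{\top}L_\lambda$ is at least $1/2$. Put $M=\diag(x)L_\lambda$ and $A=\diag(x)Q$. The row sums of $M$ are nonnegative and its column sums are at least $1/2$. Hence
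\[
\|y\|_M^2:=y^{\top}My\ \ge\ \En_A(y)+\tfrac14\|y\|_2^2 .
\]
Let $A'$ be given by Lemma~\ref{lem:sparse}. Then $M'=M+A-A'=(1+\lambda)\diag(x)-A'$ is known to all machines, and $|y^{\top}(M'-M)z|\le\frac14\|y\|_M\|z\|_M$. In particular, every $M'_X$ is invertible.

To solve $M_Xz=b_X$, the holder iterates $z\leftarrow z+(M'_X)^{-1}(b_X-M_Xz)$. Consecutive errors $e,e'$ satisfy $M'_Xe'=(M'-M)_Xe$. Extending them by zero outside $X$, we get
\[
\tfrac34\|e'\|_M^2\le e'^{\top}M'e'=e'^{\top}(M'-M)e\le\tfrac14\|e'\|_M\|e\|_M .
\]
The error thus shrinks by a factor of $3$, in a norm that is within $2^{\tO(1)}$ of the Euclidean norm. So $\tO(1)$ iterations suffice, with iterates rounded to $\tO(1)$ bits. One call to (a) performs an iteration for all the systems. The same argument applies to $M_X^{\top}$. After rescaling by $x$, we can solve systems in $(L_\lambda)_X$ and its transpose.

It remains to find $x$ for $\lambda=0$, which we do by decreasing $\lambda$ as in \cite{AJSS}. For $\lambda=N$ the all-ones vector works. Given $x$ for $\lambda$, let $\lambda'=\lambda/2$, or $\lambda'=0$ once $\lambda\le1/(2K)$. Since $\|L_\lambda^{-1}\|_\infty\le\min(1/\lambda,K)$, the series
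\[
L_{\lambda'}^{-1}=\sum_{j\ge0}(\lambda-\lambda')^jL_\lambda^{-(j+1)}
\]
converges with ratio at most $1/2$. So $\tO(1)$ solves with $L_\lambda^{\top}$ approximate $(L_{\lambda'}^{\top})^{-1}\mathbf 1$ to $\tO(1)$ bits. The entries of this vector lie in $[1/(1+N),NK]$, so a sufficiently accurate approximation is a valid $x$ for $\lambda'$. We reach $\lambda=0$ after $O(\log(NK))$ steps.
\end{proof}

\subsection{Numerical Precision}\label{sec:precision}
Initially, each machine rounds its row of $\adj$ to a probability vector on the same arcs with $O(\Lambda)$-bit entries. Each step of the rounded walk can be coupled with a true step except with negligible probability. Wilson's algorithm makes at most $nH$ steps in expectation, so $\mu$ changes negligibly. Moreover, $2H$ steps of the rounded walk reach $r$ with probability at least $1/3$, so its hitting time is at most $6H$. We run the algorithm with this bound in place of $H$.

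The same coupling covers the rounding of the jump chain in Lemma~\ref{lem:paths}, which is used for $\tO(n^2)$ steps. It also covers the use of normalized estimates of $\scc$ in Lemma~\ref{lem:first}.

The proof of Lemma~\ref{lem:first} already defines $D$ in terms of $\hat h$. Elsewhere in that proof, we divide only by $\scc[a,b]\ge\rho$ and $h(x)\ge\rho^2/2$. In a trial with $Y\le B$, the pair $(t,y)$ is chosen with probability $\adj[X_t,y]h(y)/(Bh(x))$. W.h.p.\ the path has length $O(H\Lambda)$ and $Y\le B/2$. On this event, replacing $h$ by $\hat h$ changes $Y$ and these probabilities by a negligible total amount, and the test $Y>B$ has the same outcome. Finally, every local random choice can be made with negligible error from a bounded number of random bits.

\subsection{Putting It All Together}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Outline 1, using Lemma~\ref{lem:tame} for step 1, Lemma~\ref{lem:first} for step 2, Lemma~\ref{lem:paths} for step 3, and Lemma~\ref{lem:lift} for step 4. Each step takes $\tO(1)$ rounds. We stop and report failure if any size bound is exceeded. Except with probability $\epsilon/2$ plus a negligible term, the input to step 4 is tame and agrees with an exactly distributed input. The output is therefore within $\epsilon$ of $\mu$. The local work consists of linear algebra and sparsification in dimension $O(n)$, and of operations on walks of length $\tO(nH)$.
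\end{proof}

\section{Arbitrary Digraphs Via Matrix Multiplication}\label{sec:general}
We now prove Theorem~\ref{thm:general}. In this section $\epsilon=n^{-c}$, and $\tO$ hides powers of $\log n$. We assume that $n$ exceeds a constant, since otherwise the leader can collect the graph. Weights lie in the range $2^{\pm\tO(n)}$ and are sent in floating point with $\tO(1)$ bits.

For a weight matrix $C$ with zero diagonal, let $\tau_v$ be the total weight of its arborescences rooted at $v$. The Markov chain tree theorem \cite{AF} says that if $C$ is strongly connected, then $\diag(y)C$ is Eulerian exactly when $y$ is proportional to $\tau$. We call $C$ \emph{$K$-balanced} if $0<\tau_u\le K\tau_v$ for all $u,v$.

\subsection{Balancing the Graph}
\begin{lemma}\label{lem:balance}
In $\tO(n^\alpha)$ rounds we can compute a $2$-balanced weight matrix on $V$ whose distribution of arborescences rooted at $r$ is within $\epsilon/4$ of $\mu$.
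\end{lemma}
\begin{proof}
We first find one arborescence $T_0$. Let $F$ be the Boolean adjacency matrix with ones on the diagonal. Multiplying the vectors $F^te_r$ for $t<2^j$ by $F^{2^j}$ gives the next $2^j$ such vectors. So $O(\log n)$ matrix products give all distances to $r$, and each vertex picks a closer out-neighbor.

Multiply all weights by an even integer of order $n/\epsilon$ that is at least $8n/\epsilon$, and add $1$ on the arcs of $T_0$. Up to a common factor, each arborescence changes in weight by a factor in $[1,e^{\epsilon/8}]$. So $\mu$ moves by at most $\epsilon/4$. Replace the arcs out of $r$ by unit arcs to all other vertices. This makes the graph strongly connected and does not affect $\mu$.

Let $A$ be the transpose of the out-degree Laplacian with row and column $r$ removed. If $x_r=1$ and the other coordinates of $x$ solve $Ax=\mathbf 1$, then the weights $x_uw(u,v)$ are Eulerian. We solve this system exactly, following \cite{PS}. Let $\|\cdot\|$ be the largest absolute row sum, and let $X$ be the least power of two with $X\ge4n\|A\|$. Modulo $2$, the matrix $I-A$ is the transposed adjacency matrix of $T_0$ without $r$, so $(I-A)^n\equiv0\pmod 2$. Hence $(I-A)^{n\log_2X}\equiv0\pmod X$. We can therefore compute $A^{-1}\equiv\prod_j(I+(I-A)^{2^j})\pmod X$ with $O(\log n)$ products.

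Starting from $B_0=0$ and $R_0=I$, define integer matrices by
\[
M_m=A^{-1}R_m^2\bmod X,\qquad R_{2m+1}=\frac{R_m^2-AM_m}{X},\qquad B_{2m+1}=B_m(I+X^mR_m)+X^{2m}M_m .
\]
By induction, $AB_m=I-X^mR_m$. Also $\|R_{2m+1}\|\le\|R_m\|^2/X+n\|A\|$, so $\|R_m\|\le2n\|A\|$ throughout. We compute the matrices $R_m$ and $M_m$, whose entries have $O(\log n)$ bits, until $m>2n$.

We never form $B_m$. Its recurrence has one recursive call, so $B_m\mathbf 1$ can be evaluated with $O(\log n)$ products of a matrix $R_j$ or $M_j$ and a vector of $\tO(n)$-bit integers. Writing such a vector as an $n\times\tO(n)$ matrix of digits, each product takes $\tO(n^\alpha)$ rounds. Machine $v$ now knows $x_v$ modulo $X^m$. By Cramer's rule, $x_v$ is a fraction with an odd denominator, and its numerator and denominator are at most $X^n$. Since $X^m>2X^{2n}$, rational reconstruction \cite{vzGG} recovers $x_v$.

Let $\hat x_v$ be $x_v$ rounded down to a power of two, and output the weights $\hat x_uw(u,v)$. Scaling rows preserves $\mu$. For the new weights, $\tau_v$ is proportional to $x_v/\hat x_v\in[1,2)$.
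\end{proof}

\subsection{Placing the Vertices on a Line}
Let $C$ be a $4$-balanced matrix on a set $S$ with $r\in S\subseteq V$, and let $d$ be its vector of row sums. Walks now have transition probabilities $C[u,v]/d(u)$. Fix $y\in[1,4]^S$ such that $\diag(y)C$ is Eulerian. Note that column $v$ of $C$ sums to at most $4d(v)$. For $a\neq b$, define
\[
\sigma(a,b)=y_a\,d(a)\Pr[\text{a walk from $a$ visits $b$ before returning to $a$}].
\]
The algorithm never computes $\sigma$, but we measure all errors relative to it. Clearly $C[a,b]\le\sigma(a,b)\le4d(a)$.

In any irreducible chain with stationary distribution $\pi$, the probability above is the reciprocal of $\pi(a)$ times the commute time between $a$ and $b$ \cite[Chapter 2]{AF}. Here $\pi(a)\propto y_ad(a)$. So $1/\sigma$ is a constant multiple of the commute time, and is therefore a metric. For distinct $x,f,b$ it follows that
\begin{equation}\label{eq:triangle}
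\frac{C[x,f]\,\sigma(f,b)}{d(f)}\le\frac{\sigma(x,f)\,\sigma(f,b)}{d(f)}\le4\min\{\sigma(x,f),\sigma(f,b)\}\le8\sigma(x,b).
\end{equation}

\begin{lemma}\label{lem:line}
In $\tO(1)$ rounds all machines can compute positions $(\phi_v)_{v\in S}$ such that $1/n\le\sigma(a,b)\,|\phi_a-\phi_b|\le2n^3$ for all $a\neq b$.
\end{lemma}
\begin{proof}
Give the undirected edge $\{u,v\}$ length $1/\max(C[u,v],C[v,u])$. Let $\beta(a,b)$ be the minimum, over undirected paths from $a$ to $b$, of the length of the longest edge. The triangle inequality gives $1/\sigma(a,b)\le n\beta(a,b)$.

For the other direction, some cut separates $a$ from $b$ and is crossed only by arcs of weight at most $1/\beta(a,b)$. Up to the normalization of $y_ud(u)$, the quantity $\sigma(a,b)$ is the stationary frequency of trips from $a$ to $b$ that avoid both vertices in between. These trips do not overlap, and each crosses the cut. So $\sigma(a,b)$ is at most the weight of the cut in $\diag(y)C$, which is at most $n^2/\beta(a,b)$.

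All machines learn a minimum spanning tree by Bor\r{u}vka's algorithm, and run Kruskal's algorithm on it locally. They keep each component as a list. When an edge merges two components, they concatenate the lists, leaving between them a gap equal to the length of the edge rounded up to a power of two. The largest gap between $a$ and $b$ in the final list is the rounded value of $\beta(a,b)$. Thus $\beta(a,b)\le|\phi_a-\phi_b|\le2n\beta(a,b)$, and the lemma follows.
\end{proof}

\subsection{One Elimination Phase}
Mark each vertex of $S\setminus\{r\}$ independently with probability $1/64$. Let $F$ consist of the marked vertices $f$ that send weight at most $d(f)/2$ to marked vertices and receive weight at most $d(f)/2$ from them. By Markov's inequality, a marked vertex is excluded with probability at most $1/32+1/8$. So each vertex other than $r$ joins $F$ with probability at least $1/128$.

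Let $S'=S\setminus F$. For $x\in S$ and $b\in S'\setminus\{x\}$, let $C_t[x,b]$ be $d(x)$ times the probability that a random $S'$-path from $x$ has length $t$ and ends at $b$. Then $C_1[x,b]=C[x,b]$ and
\begin{equation}\label{eq:rec}
C_{t+1}[x,b]=\sum_{f\in F}C[x,f]\,C_t[f,b]/d(f).
\end{equation}

\begin{lemma}\label{lem:powers}
We have $C_t[x,b]\le32n^2t^22^{-t}\sigma(x,b)$. Moreover, let $t_0=O(\log n)$ and $\log(1/\delta)=\tO(1)$. In $\tO(n^\alpha)$ rounds we can compute nonnegative estimates of $C_t[x,b]$ with error at most $\delta\sigma(x,b)$, for all $x$, $b$, and $t\le t_0$.
\end{lemma}
\begin{proof}
A path $(x=x_0,\dots,x_t=b)$ contributes $\prod_{j=1}^tC[x_{j-1},x_j]\big/\prod_{j=1}^{t-1}d(x_j)$ to $C_t[x,b]$. By the triangle inequality, some step $i$ has $C[x_{i-1},x_i]\le\sigma(x_{i-1},x_i)\le t\sigma(x,b)$. Fix $i$, $x_{i-1}$, and $x_i$, for which there are at most $tn^2$ choices. Divide each earlier arc weight by the value of $d$ at its head, and each later arc weight by the value of $d$ at its tail. The ratio for step $1$, if present, is at most $4$, and the ratio for step $t$, if present, is at most $1$. At least $t-3$ vertices are still free, and by the choice of $F$, summing over each gives a factor of at most $1/2$. The total is at most $tn^2\cdot t\sigma(x,b)\cdot4\cdot2^{3-t}$, as claimed.

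To evaluate \eqref{eq:rec}, we use the identity
\[
(\phi_x-\phi_b)\,C_{t+1}[x,b]=\sum_{f\in F}\Big((\phi_x-\phi_f)C[x,f]\Big)\frac{C_t[f,b]}{d(f)}+\sum_{f\in F}\frac{C[x,f]}{d(f)}\Big((\phi_f-\phi_b)C_t[f,b]\Big).
\]
The right side is a sum of two matrix products. By Lemma~\ref{lem:line} and the bound just proved, all four factors have entries of size $n^{O(1)}$. Rounding them to $O(\log(n/\eta))$ bits gives the right side within $\eta$, and hence gives $C_{t+1}[x,b]$ within $n\eta\sigma(x,b)$. By \eqref{eq:triangle}, an error of $\delta'\sigma$ in $C_t$ adds an error of at most $8n\delta'\sigma$ to $C_{t+1}$. So $\eta=\delta(16n)^{-t_0}$ suffices. We replace negative estimates by zero.
\end{proof}

\begin{lemma}\label{lem:phase}
Let $C$ be $K$-balanced with $K\le 4$. In $\tO(n^\alpha)$ rounds we can compute a $K(1+O(\epsilon/n))$-balanced matrix $\hat C$ on $S'$. Given a random arborescence of $\hat C$ rooted at $r$, a further $\tO(1)$ rounds produce a random arborescence of $C$ rooted at $r$, up to total variation error $O(\epsilon/n)$.
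\end{lemma}
\begin{proof}
For distinct $a,b\in S'$, let $C'[a,b]=\sum_tC_t[a,b]$. This is $d(a)$ times the transition probability of the Schur complement onto $S'$. The stationary measure of that chain is the restriction of $y_ad(a)$. So $\diag(y)C'$ is Eulerian, and $C'$ is $K$-balanced.

\emph{Light arcs are rarely used.} We claim that for any root $z$, a random arborescence of $C'$ contains $(a,b)$ with probability at most $4C'[a,b]/\sigma(a,b)$. We may assume $a\neq z$. By Fact~\ref{fact:wilson}, the arc out of $a$ is the last step out of $a$ in a walk of the Schur complement from $a$ to $z$. Let $u$ be the probability that a walk from $b$ visits $z$ before $a$. The probability in question is
\[
\frac{u\cdot C'[a,b]/d(a)}{\Pr[\text{a walk from $a$ visits $z$ before returning to $a$}]}.
\]
The walk can escape by way of $b$, so the denominator is at least $u\,\sigma(a,b)/(y_ad(a))$. This proves the claim.

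\emph{The new matrix.} Let $\theta=\epsilon/n^5$. By Lemma~\ref{lem:powers}, we can choose $t_0=O(\log n)$ so that $\sum_{t>t_0}C_t\le\theta^2\sigma/2$, and then estimate $C'$ within $\theta^2\sigma$. Let $\hat C[a,b]$ be the estimate if it is at least $\theta/|\phi_a-\phi_b|$, and zero otherwise.

By Lemma~\ref{lem:line}, a discarded arc has $C'\le2n\theta\sigma$. So for any root, an arborescence of $C'$ uses a discarded arc with probability at most $8n^3\theta$. A retained arc has $C'\ge\theta\sigma/(4n^3)$, so its relative error is $O(n^3\theta)$. Consequently, passing from $C'$ to $\hat C$ changes each $\tau_z$ by a factor $1\pm O(n^4\theta)$, and changes the arborescence distribution by $O(n^4\theta)=O(\epsilon/n)$. The smallest nonzero weight decreases by at most a polynomial factor, so weights stay in the range $2^{\pm\tO(n)}$.

\emph{Bridges.} Given an arborescence of $\hat C$, machine $a$ samples the bridge for its arc $(a,b)$. It chooses a length $t\le t_0$ in proportion to $C_t[a,b]$. At a vertex $x$ with $t>1$ steps left, it moves to $f\in F$ in proportion to $C[x,f]C_{t-1}[f,b]/d(f)$. It uses the estimates from Lemma~\ref{lem:powers}, and reads one row and one column per step. Omitting lengths above $t_0$ and using estimates to choose the length cost $O(n^3\theta)$ in total variation.

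To bound the error of the steps, put $q=C_t[x,b]/\sigma(x,b)$ for the current $x$ and $t$. By \eqref{eq:triangle}, using estimates changes the distribution of the next step by $O(n\delta/q)$. In the exact process, the next value $q'$ satisfies
\[
\E[1/q']\le\sum_{f\in F}\frac{C[x,f]\,\sigma(f,b)}{d(f)\,C_t[x,b]}\le\frac{8n}{q}.
\]
Initially, $\E[1/q]=O(t_0\sigma(a,b)/C'[a,b])=O(t_0n^3/\theta)$. The total error of the steps is thus at most $\delta\cdot n^{O(\log n)}$, which is below $\theta$ for a suitable $\delta=2^{-O(\log^2n)}$.

\emph{Insertion.} By Section~\ref{sec:skeleton}, we now have a sample within $O(\epsilon/n)$ of $\mu_{S'}$ for the walk on $C$. Each $f\in F$ samples a random $S'$-path, one step at a time. Every step leaves $F$ with probability at least $1/2$, so all these paths have length $O(\log n)$ except with probability $\epsilon/n$. The leader collects all the paths, which take $\tO(n)$ words, and inserts the vertices of $F$ using Lemma~\ref{lem:insert}.
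\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Lemma~\ref{lem:balance}, and then run elimination phases until only $r$ remains. Each phase removes each other vertex with probability at least $1/128$. So $O(\log n)$ phases suffice except with probability $\epsilon/4$, in which case we report failure. The matrices remain $4$-balanced throughout. Starting from the empty arborescence on $\{r\}$, undo the phases with Lemma~\ref{lem:phase}. The total error is at most $\epsilon/2+O(\epsilon\log n/n)\le\epsilon$, and the algorithm takes $\tO(n^\alpha)$ rounds. All local computations use numbers of polynomially many bits and take polynomial time.
\end{proof}

\section{Conclusion}
Spanning trees can be sampled quickly in the \cc{} model without reversibility or negative correlation. For polynomially bounded weights and inverse polynomial error, polylogarithmically many rounds suffice when the hitting time of the root is at most quasi-polynomial. Matrix multiplication time suffices with no bound on the hitting time.

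Our samplers are approximate, and we have not optimized the logarithmic factors. It would be interesting to sample arborescences exactly within the same bounds, and to obtain Corollary~\ref{cor:euler} in the broadcast model. We also ask whether an arbitrary digraph can be handled in polylogarithmically many rounds once its stationary distribution is known.

\end{document}
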